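# Nearly Tight Evaluation Complexity of Splitting Nonlinear Equations with One, Two, or at Least Eight Equations in the Objective

Claude

*Autonomous unpublished manuscript*

A square system of nonlinear equations can be treated by minimizing the sum of squares of $p$ equations subject to the others. We study how the worst-case number of function and Jacobian evaluations needed to reach an $\epsilon$-KKT point depends on $p$. We assume a bounded Lipschitz Jacobian, uniformly independent constraint gradients on the feasible set, and a feasible starting point; the number of unknowns is unrestricted. Up to logarithmic factors, the answer is $\epsilon^{-1}$ for $p=1$, $\epsilon^{-3/2}$ for $p=2$, and $\epsilon^{-2}$ for every $p\ge 8$. The lower bounds hold for randomized algorithms. The last one needs only eight unknowns and no constraints, so gradient descent is optimal up to logarithmic factors for finding stationary points already in $\mathbb R^8$. For $p=3$ we give a randomized algorithm of order $\epsilon^{-7/4}$, again up to logarithms. The exact orders for $3\le p\le 7$ remain open.

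## 1. Introduction

Let $c:\mathbb R^n\to\mathbb R^n$ be a smooth map whose Jacobian may be singular. This paper concerns the system

$$c_i(x)=0,\qquad i=1,\ldots,n. \tag{1.1}$$

When the Jacobian is Lipschitz and uniformly nonsingular, a damped Newton method solves (1.1) from any starting point [1]. Without nonsingularity, Newton iterates can stall at a nonstationary point, as Powell showed [2]. The usual safeguard is to seek a stationary point of

$$\min\ \|c(x)\|^2. \tag{1.2}$$

Fletcher and Leyffer [3], Nie et al. [4], and Jin and Wang [5] follow another route. In the form used in [4, 5], the indices are partitioned into sets $S_1$ and $S_2$, and a filter method is applied to

$$\min\ m(x)=\|c_{S_1}(x)\|^2\qquad\text{s.t.}\quad c_{S_2}(x)=0. \tag{1.3}$$

A KKT point of (1.3) is either a root or a first-order certificate of local infeasibility. The size $p=|S_1|$, called $n_0$ in [5], is a free parameter. The asymptotic analysis there leaves two basic questions open. Is (1.3) easier than (1.2), and how does its difficulty depend on $p$?

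General complexity theory does not distinguish the formulations. Both admit methods with $O(\epsilon^{-2})$ evaluations; see [6] for constraints. Carmon et al. [7] proved this order optimal for unconstrained problems, and Yudin and Gasnikov [8] give lower bounds for Gauss–Newton type methods. Such chain constructions use a number of free variables that grows with $1/\epsilon$, whereas (1.3) has only $p$ degrees of freedom.

Fixed dimension was studied on a cube by Vavasis [9] and by Bubeck and Mikulincer [10]. On the whole line, $O(\log(1/\epsilon))$ evaluations suffice [11]. On the whole plane, Hollender and Zampetakis [12] found the order $\epsilon^{-1}$. We know of no earlier lower bound near $\epsilon^{-2}$ in a fixed dimension when both function values and gradients are available.

Our results are collected in Table 1, where $\mathcal L=\log(1/\epsilon)$. They assume a bounded Lipschitz Jacobian, uniformly regular constraints, and a feasible start, as specified in (A1)–(A3) below.

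**Table 1:** Evaluations needed for an $\epsilon$-KKT point of (1.3), up to constants.

| $p$ | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\epsilon^{-1}$ | $\epsilon^{-1}\mathcal L$ |
| $2$ | $\epsilon^{-3/2}\mathcal L^{-3}$ | $\epsilon^{-3/2}\mathcal L$ |
| $3$ | $\epsilon^{-3/2}\mathcal L^{-3}$ | $\epsilon^{-7/4}\mathcal L^{7/4}$ (randomized) |
| $4$ to $7$ | $\epsilon^{-3/2}\mathcal L^{-3}$ | $\epsilon^{-2}\mathcal L$ |
| $\ge 8$ | $\epsilon^{-2}\mathcal L^{-9}$ | $\epsilon^{-2}\mathcal L$ |

On each of these classes, an $\epsilon$-stationary point of (1.2) costs at least a constant times $\epsilon^{-2}\mathcal L^{-9}$. Thus splitting gives a polynomially cheaper certificate for $p\le3$, and gives no polynomial saving for $p\ge8$.

Several tools are borrowed. Probing a boundary to trap a descent path comes from [10, 12], and sampling before descent from Aldous [13]. A hidden channel running against a slope appears in [9]. Our counting lemma is a form of Aaronson's adversary method [14]. Paths that are unpredictable at all scales come from [15] and were used in [10]. The new ingredients are nested rooms that keep a deep channel narrow, a feasible surface of exponentially growing width, and a multiscale form of sampling and descent.

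Section 2 describes the algorithm, Section 3 bounds its cost, and Section 4 constructs the worst-case examples.

## 2. A Probing Algorithm for the Split Problem

Write $A(x)=c_{S_2}'(x)$ and $\mathcal M=\{x:c_{S_2}(x)=0\}$. A point $x$ is an *$\epsilon$-KKT point* if

$$\|c_{S_2}(x)\|\le\epsilon,\qquad \min_\lambda\|\nabla m(x)+A(x)^T\lambda\|\le\epsilon. \tag{2.1}$$

An *evaluation* returns $c(x)$ and $c'(x)$ at one point. Other operations are not counted.

The algorithm uses the bound $\kappa\ge1$ from (A1)–(A3), the constant $\Lambda=\Lambda(\kappa)$ from Lemma 3.1, and

$$\eta=\epsilon/2,\qquad r=1/(800\kappa^2).$$

At a nearly feasible iterate $x$, let the columns of $Z$ be an orthonormal basis of $\ker A(x)$. For $v\in\mathbb R^p$, perform $I=\lceil4\log_2(1/\epsilon)\rceil$ restoration steps

$$X_0(v)=x+Zv,\qquad X_{i+1}(v)=X_i(v)-A(x)^+c_{S_2}(X_i(v)). \tag{2.2}$$

Put $X=X_I$ and $g=m\circ X$. By the chain rule, $g(v)$ and $\nabla g(v)$ are obtained exactly from $O(\mathcal L)$ evaluations.

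A *gradient step* at $v$ has the following meaning. If $\|\nabla g(v)\|\le\eta$, the whole algorithm stops and returns $X(v)$. Otherwise $v$ moves a distance $\eta/\Lambda$ in the direction $-\nabla g(v)$.

To *probe* a compact cell $Q$ with accuracy $\tau$, we require $\operatorname{diam}Q\le\sqrt{2\tau/\Lambda}$ and compute the linearization $g_Q$ of $g$ at a fixed point of $Q$. Then $|g-g_Q|\le\tau$ on $Q$. Probing all cells of a set therefore minimizes $g$ on that set to within $2\tau$.

*Algorithm 2.1.*

*Step 1.* Set $k=0$.

*Step 2.* Define $X$ and $g$ at $x=x_k$. Go to Step 3 if $p\le2$, to Step 4 if $p=3$, and to Step 5 otherwise.

*Step 3.* Put $D=\eta r/8$. By probing, find $v$ that minimizes $g$ to within $D$ on the sphere $\|v\|=r$. If $g(v)\le g(0)-D$, go to Step 6.

*Step 3.1.* Otherwise find $z_1$ that minimizes $g$ to within $D$ on the ball of radius $r$. Let $z_0$ be whichever of $0$ and $z_1$ has the smaller value of $g(z)+\eta\|z\|/2$. Take gradient steps from $z_0$ until the algorithm stops.

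*Step 4.* Obtain $v$ from the Descent Algorithm at level $q$, started at $0$. Go to Step 6.

*Step 5.* Obtain $v$ by one gradient step from $0$.

*Step 6.* Set $x_{k+1}=X(v)$, increase $k$, and go to Step 2.

For the subroutine, put $D_i=2^i\eta^2/(2\Lambda)$. Let $q$ be the largest integer with $D_q\le\eta r$, and set

$$\sigma_i=\frac\eta2\Big(1-\frac{i}{2q}\Big),\qquad 0\le i\le q.$$

*Descent Algorithm* (level $i$, starting point $v\in\mathbb R^3$).

*Step D1.* If $i=0$, return the result of one gradient step from $v$.

*Step D2.* Put $\tau=D_i/(32q)$. Divide the cube with center $v$ and side $18D_i/\eta$ into the least number $M$ of equal cubic cells that can be probed with accuracy $\tau$. Write

$$\psi(z)=g(z)+\sigma_i\|z-v\|,\quad \psi_Q(z)=g_Q(z)+\sigma_i\|z-v\|,\quad \ell(Q)=\min_Q\psi_Q.$$

*Step D3.* Probe $\lceil\sqrt M\rceil$ independent uniformly chosen cells. Let $\ell^*$ be the least value of $\ell$ found, attained at $z^*$. Let $v_1$ be whichever of $v$ and $z^*$ has the smaller $\psi$.

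*Step D4.* Obtain $v_2$ from level $i-1$, started at $v_1$. If $g(v_2)\le g(v)-D_i$, return $v_2$.

*Step D5.* Call a cell *low* if $\ell(Q)\le\psi(v_2)+\tau$. Explore the connected component of low cells containing $v_2$ by probing its cells and all cells touching them. If a cell $Q$ of the component contains a point $z$ with

$$\psi_Q(z)\le\psi(v_2)+\tau,\qquad g_Q(z)\le g(v)-D_i-\tau, \tag{2.3}$$

return $z$.

*Step D6.* Otherwise take gradient steps from $v_2$ until the algorithm stops.

## 3. Complexity of the Algorithm

*Assumptions.* (A1) For all $x,y$, we have $\|c'(x)\|\le\kappa$ and $\|c'(x)-c'(y)\|\le\kappa\|x-y\|$.

(A2) For $x\in\mathcal M$, the matrix $A(x)$ has full row rank and $\|A(x)^+\|\le\kappa$.

(A3) The starting point satisfies $x_0\in\mathcal M$ and $\|c(x_0)\|\le\kappa$.

Norms are Euclidean or induced by it, and $S_2$ may be empty. Let $Q_p(\epsilon)$ be the least evaluation budget with which a randomized algorithm returns an $\epsilon$-KKT point with probability at least $1/2$ for every such problem with $|S_1|=p$, in every dimension.

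In this section, constants depend only on $\kappa$, and $\epsilon$ is sufficiently small in terms of $\kappa$.

**Lemma 3.1.** *There is $\Lambda=\Lambda(\kappa)$ with the following property. Suppose that $\operatorname{dist}(x,\mathcal M)\le\epsilon^4$ and $m(x)\le\kappa^2$. Then:*

*(i) on the ball $\|v\|\le100r$, we have $\operatorname{dist}(X(v),\mathcal M)\le\epsilon^4$, and $\nabla g$ is $\Lambda$-Lipschitz;*

*(ii) $|g(0)-m(x)|\le C\epsilon^4$;*

*(iii) if $\|v\|\le50r$ and $\|\nabla g(v)\|\le\eta$, then $X(v)$ is an $\epsilon$-KKT point.*

*Proof.* Put $A=A(x)$, so $\|A^+\|\le2\kappa$. Write $X_i=x+Zv+w_i$ with $w_i\in\operatorname{range}A^T$. Then $w_{i+1}=T(v,w_i)$, where

$$T(v,w)=w-A^+c_{S_2}(x+Zv+w),$$

$$T'(v,w)[\dot v,\dot w]=A^+\big(A-A(x+Zv+w)\big)(Z\dot v+\dot w).$$

For $\|v\|,\|w\|\le100r$, the derivative is Lipschitz and has norm at most $1/2$. Also $\|T(0,0)\|\le2\kappa^2\epsilon^4$. Hence $T(v,\cdot)$ is a contraction of the ball of radius $100r$, and its fixed point gives a point of $\mathcal M$. This proves the distance bound. It also gives $\|w_I(0)\|\le4\kappa^2\epsilon^4$, which proves (ii).

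By induction, $\|w_i'\|\le1$ and $\operatorname{Lip}(w_{i+1}')\le C+\frac12\operatorname{Lip}(w_i')$. Thus $X'$ is bounded and Lipschitz independently of $I$. Since $\nabla m$ is bounded and Lipschitz on the unit ball around $x$, (i) follows.

The map $c_{S_2}\circ X$ has norm at most $\kappa\epsilon^4$ and a Lipschitz derivative. A difference quotient with step $\epsilon^2$ gives $\|A(X)X'\|\le C\epsilon^2$ for $\|v\|\le50r$. If $P$ is the orthogonal projector onto $\ker A(X)$, then $\|X'-PX'\|\le C\epsilon^2$. Moreover $\|X'\dot v\|\ge\|\dot v\|$. So $PX'$ maps $\mathbb R^p$ onto this kernel with inverse of norm at most $1+C\epsilon^2$, and

$$\|P\nabla m(X)\|\le(1+C\epsilon^2)(\|\nabla g\|+C\epsilon^2)\le\epsilon.\qquad\square$$

By (i), each point $z$ of a polygon of gradient steps starting at $z_0$ satisfies

$$g(z)\le g(z_0)-\tfrac\eta2\,(\text{length of the polygon from }z_0\text{ to }z), \tag{3.1}$$

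as long as the polygon stays in the ball of radius $100r$.

**Lemma 3.2.** *The gradient steps in Step 3.1 stay in the ball of radius $r$ and stop after $O(\epsilon^{-1})$ steps.*

*Proof.* The test in Step 3 failed, so $g>g(0)-2D$ on the sphere. There, $g(z)+\eta\|z\|/2>g(0)$. By (3.1) and the choice of $z_0$, this quantity is at most $g(0)$ along the polygon, which therefore cannot reach the sphere.

The value $g(z_0)$ exceeds the minimum over the ball by at most $D+\eta r/2$. Each step decreases $g$ by at least $\eta^2/(2\Lambda)$. □

**Lemma 3.3.** *In Step 4, all points used lie in the ball of radius $50r$. Each call at level $i$ either stops the algorithm or returns $v'$ with*

$$g(v)-g(v')\ge\max\{D_i,\ \sigma_i\|v'-v\|\}. \tag{3.2}$$

*Step D6 takes $O(\epsilon^{-1})$ gradient steps. The expected number of probes in Step 4 is $O((\mathcal L/\epsilon)^{3/4})$.*

*Proof.* The starting point of each recursive call lies in the cube of its caller. Since $\sum_i9\sqrt3D_i/\eta\le32r$, all cubes and the step at level $0$ lie in the stated ball. For $i=0$, (3.2) follows from (3.1).

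Let $i\ge1$. Step D3 gives $\psi(v_1)\le\min\{g(v),\ell^*+\tau\}$. By induction,

$$\psi(v_1)-\psi(v_2)\ge\Big(1-\frac{\sigma_i}{\sigma_{i-1}}\Big)\big(g(v_1)-g(v_2)\big)\ge\frac{D_{i-1}}{2q}=8\tau. \tag{3.3}$$

Thus a point returned in D4 or D5 has $\psi\le g(v)$ and $g\le g(v)-D_i$. This is (3.2).

If D5 is reached, then $\|v_2-v\|\le D_i/\sigma_i\le4D_i/\eta$. Suppose that the polygon of gradient steps from $v_2$ reaches length $4D_i/\eta$. Up to that length it stays in the cube. By (3.1), it has $\psi\le\psi(v_2)$, so it meets only low cells. Its endpoint has $g\le g(v)-2D_i$ and therefore satisfies (2.3). Consequently, if D6 is reached, it stops before that length, after $O(\epsilon^{-1})$ steps.

By (3.3), every low cell has $\ell(Q)<\ell^*$. With $s=\lceil\sqrt M\rceil$, the expected number of such cells is at most

$$\sum_{j=1}^M(1-j/M)^s\le\frac{M}{s+1}\le\sqrt M.$$

A cell touches at most 26 others, and $M\le C(q2^i)^{3/2}$. Summing over the levels gives $O((q2^q)^{3/4})$ probes in expectation. Finally, $2^q=O(\epsilon^{-1})$ and $q=O(\mathcal L)$. □

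**Theorem 3.4.** *Under (A1)–(A3), Algorithm 2.1 returns an $\epsilon$-KKT point. It uses*

- *$O(\epsilon^{-(p+1)/2}\mathcal L)$ evaluations if $p\le2$;*
- *$O(\epsilon^{-7/4}\mathcal L^{7/4})$ evaluations in expectation if $p=3$;*
- *$O(\epsilon^{-2}\mathcal L)$ evaluations if $p\ge4$.*

*The constants depend only on $\kappa$. The same bounds hold for $Q_p(\epsilon)$.*

*Proof.* A completed iteration decreases $g$ by at least $\epsilon/C$ if $p\le3$, and by at least $\epsilon^2/C$ otherwise. By Lemma 3.1(ii), $m$ decreases by at least half as much. The hypotheses of Lemma 3.1 are therefore preserved, and the number of iterations is $O(\epsilon^{-1})$ or $O(\epsilon^{-2})$, respectively.

For $p\le2$, an iteration probes $O(\epsilon^{-(p-1)/2})$ cells of a sphere. Step 3.1 occurs once and needs $O(\epsilon^{-p/2}+\epsilon^{-1})$ values of $(g,\nabla g)$. For $p=3$, apply Lemma 3.3 and note that D6 occurs at most once. Each value costs $O(\mathcal L)$ evaluations.

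Lemma 3.1(iii) verifies the output. Markov's inequality converts the expected cost for $p=3$ into a budget. □

## 4. Worst-Case Examples

In this section, $C$ denotes an absolute constant and $\epsilon$ is sufficiently small. Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Each example specifies an objective $F\ge1$ with $C$-Lipschitz gradient and $F(x_0)\le C$. We take

$$c_i=\sqrt{F/p}\qquad(i\in S_1), \tag{4.1}$$

so that $m=F$. A nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2LF$. Differentiating (4.1) then shows that $c_{S_1}'$ is bounded and Lipschitz, with constants independent of $p$.

The examples are built from independent random variables $\xi$, each of which starts to act at a fixed time. We choose an independent random *cut* time $\tau$. The copy $\tilde\xi$ is obtained by redrawing all variables that start at or after $\tau$. Given $\tau$, the pair $(\xi,\tilde\xi)$ is exchangeable.

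**Lemma 4.1.** *Let the problems indexed by $\xi$ have a common dimension, partition, and starting point. Suppose that sets $W(\xi,\tau)$ satisfy:*

*(i) evaluations for $\xi$ and $\tilde\xi$ agree outside $W(\xi,\tau)\cup W(\tilde\xi,\tau)$;*

*(ii) $W(\xi,\tau)$ contains every $\epsilon$-KKT point for $\xi$;*

*(iii) $\mathbb P(x\in W(\tilde\xi,\tau)\mid\xi)\le\pi$ for every $x$ and $\xi$.*

*Then an algorithm with $Q$ evaluations succeeds with probability at most $2(Q+1)\pi$ on the random problem.*

*Proof.* Fix the random choices of the algorithm, and count its output as one more evaluation point. A successful run on $\xi$ enters the union in (i). The runs on $\xi$ and $\tilde\xi$ use the same points up to and including the first entry. So either the run on $\xi$ enters $W(\tilde\xi,\tau)$, or the run on $\tilde\xi$ enters $W(\xi,\tau)$. The first event has probability at most $(Q+1)\pi$ by (iii). The second has the same probability by exchangeability. □

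We also need a smooth minimum that ignores large terms exactly. Let $E_1,\ldots,E_N$ be positive functions with locally Lipschitz gradients, and put $M=3+\lceil\log_2N\rceil$. Their *soft minimum* $G$ is the unique positive solution of

$$\sum_i(2-E_i/G)_+^M=1. \tag{4.2}$$

Call $E_i$ *active* at a point if $E_i<2G$ there.

**Lemma 4.2.** *We have $\frac12\min_i E_i\le G\le\min_i E_i$ and*

$$\nabla G=\sum_{i\text{ active}}\lambda_i\nabla E_i,\qquad \lambda_i\ge0,\qquad \tfrac12\le\sum_i\lambda_i\le1. \tag{4.3}$$

*For fixed $M$, deleting inactive terms changes neither $G$ nor $\nabla G$. If each term satisfies $\|\nabla E_i\|^2\le LE_i$ and, almost everywhere, $\|\nabla^2E_i\|\le L$ where it is active, then $\|\nabla^2G\|\le73ML$ almost everywhere.*

*Proof.* The bounds on $G$ follow from (4.2). Put $s_i=E_i/G\ge1$ and $a_i=(2-s_i)_+$. Implicit differentiation gives (4.3) with $\lambda_i=a_i^{M-1}/\sum_js_ja_j^{M-1}$, and the claim about deletion follows. Differentiating twice along a unit direction gives

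$$G''=\sum_i\lambda_iE_i''-(M-1)G\,\frac{\sum_ia_i^{M-2}(s_i')^2}{\sum_is_ia_i^{M-1}}.$$

For active terms, $|E_i'|$ and $|G'|$ are at most $\sqrt{2LG}$, so $(s_i')^2\le18L/G$. The denominator is at least $1$. Hölder's inequality gives $\sum_ia_i^{M-2}\le N^{2/M}\le4$. □

*Example 4.3 (one objective equation).* The unknowns are $(t,y,s)\in\mathbb R\times\mathbb R^3\times\mathbb R$. For an integer $H$, let $\xi_1,\ldots,\xi_H$ be independent and uniform in $[-1,1]^3$. Put

$$\gamma(t)=\sum_{i=1}^H\xi_i\,\theta(t-i+1),\qquad w=y-\gamma(t),\qquad b=1-\theta(\|w\|^2-1).$$

Take $x_0=(0,0,\sqrt3)$ and

$$c_{S_2}=\big(bw,\ \sqrt{1+s^2}-2b\big),\qquad F=3-t/H+(t-H)_+^2.$$

**Lemma 4.4.** *Example 4.3 satisfies (A1)–(A3) with an absolute $\kappa$. For a suitable $H$, it requires at least $\epsilon^{-1}/C$ evaluations.*

*Proof.* Assumptions (A1) and (A3) are immediate. If $\|c_{S_2}\|\le\epsilon$, then $b\ge1/3$. Hence $\|w\|\le3\epsilon$, $b=1$ nearby, and $|s|\ge1$. At such points $\|A^+\|\le2$, and $\ker A$ is spanned by $(1,\gamma',0)$. For $t\le H$, the projected gradient thus has norm at least $1/(CH)$. Take $H$ to be a sufficiently small constant multiple of $1/\epsilon$. Then every $\epsilon$-KKT point has $t>H$.

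Choose $\tau$ uniformly in $\{0,\ldots,H-1\}$, and let $W=\{t\ge\tau,\ \|w\|\le2\}$. Conditions (i) and (ii) of Lemma 4.1 hold. If $l$ complete redrawn steps precede time $t$, the probability of a hit is at most $C(1+l)^{-3/2}$, by the standard density bound for sums of uniform variables. Summing over the cuts gives $\pi\le C/H$. □

A single hidden channel cannot give order $\epsilon^{-2}$. As it deepens, smoothness forces it to widen, and a wide channel is easy to follow. The next example repeatedly lowers a whole room around the channel. This makes the channel narrow again. Both the exit of a room and the position of the next room are hidden.

*Example 4.5 (eight objective equations).* Write $x=(t,y)\in\mathbb R\times\mathbb R^7$, and let $H$ be large. Starting from $H$, repeatedly replace $u$ by $u/(4\lceil u^{1/5}\rceil+1)$. Stop at the last value that is at least a large absolute constant. List the values as $H_0<\cdots<H_k=H$, and write

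$$H_{j+1}=(4n_j+1)H_j,\qquad R_j=H_j^{7/9},\qquad \rho_j=9\sqrt{H_j}.$$

Then $H_0\le C$ and $H_j^{5/4}\le H_{j+1}\le16H_j^{5/4}$. If the constant is large enough, the ratios

$$\rho_{j+1}/R_j,\qquad R_j/R_{j+1},\qquad R_{j+1}/H_j \tag{4.4}$$

are all smaller than any prescribed absolute constant.

A *segment of level $j$* is a random path $[0,H_j]\to\mathbb R^7$ starting at $0$. At level $0$ it is constant. For level $j+1$, choose independent uniform points $y_1,\ldots,y_{n_j+1}$ in the ball of radius $R_{j+1}$. Divide time into periods of length $H_j$. For $\nu=1,\ldots,n_j$, four consecutive periods are used to

1. move from the current position to $y_\nu$;
2. rest;
3. follow an independent segment of level $j$, translated by $y_\nu$;
4. rest.

The last period moves to $y_{n_j+1}$. Each move is a straight interpolation with weight $\theta(s/H_j)$, where $s$ is the elapsed time in its period. By induction, a segment of level $j$ stays within $2R_j$ of its start.

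Let $\gamma$ be a segment of level $k$, extended by constants outside $[0,H]$. By (4.4), $\|\gamma'\|\le1/100$ everywhere, and $\|\gamma''\|\le1/H_j$ during a move of duration $H_j$.

Each copy of a segment of level $j<k$, together with its two rest periods, occupies an interval $[a,a+3H_j]$. Its *room* is the convex set

$$K=\big\{(t,y):\ t\le a+3H_j,\ \ \|y-\gamma(a)\|\le\min(t-a,\,20R_j)\big\}.$$

The *parts* of a segment of level $j+1$ are the rooms of its $n_j$ copies and the graph of $\gamma$ over its move and rest periods. The only part of a segment of level $0$ is its graph.

Let $G$ be the soft minimum of the following terms, with one $E_K$ for each room:

$$\begin{aligned}
U&=1+\|y-\gamma(t)\|^2+(t-H)_+^2,\\
E_K&=6+4(t-a)+202\operatorname{dist}(x,K)^2,\\
E_\infty&=8\sqrt{1+\|x\|^2}.
\end{aligned} \tag{4.5}$$

Put $f=G-t$. Since $t-a\ge-\operatorname{dist}(x,K)$, we have

$$E_K\ge4+200\operatorname{dist}(x,K)^2. \tag{4.6}$$

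**Lemma 4.6.** *If $E_K$ is active at $x$, let $P$ be the nearest point of $K$. If $U$ is active and $t\ge0$, let $P=(\bar t,\gamma(\bar t))$, where $\bar t=\min(t,H)$. In either case, suppose that this room or graph point belongs to a part of a segment $\Sigma$ of level $j$. Then $\|x-P\|\le\rho_j$. Moreover, $x$ lies in the room of every segment of level less than $k$ that contains $\Sigma$, including $\Sigma$ itself if $j<k$.*

*Proof.* In both cases $\|x-P\|^2\le2G(x)$. Since $\|P\|\le2H$, the bound $G\le E_\infty$ gives $G\le8(1+2H+\sqrt{2G})$. Hence $G\le40H_k$.

Suppose that $G(x)\le40H_{i+1}$ for some $i\ge j$, and let $K'$ be the room of the level $i$ segment containing $\Sigma$. The point $P$ lies in the middle period of $K'$, within $3R_i$ of its axis. Since $\|x-P\|\le\rho_{i+1}\le R_i$, (4.4) implies $x\in K'$. Therefore

$$G(x)\le E_{K'}(x)\le6+12H_i\le40H_i.$$

Downward induction proves both claims. □

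**Lemma 4.7.** *The gradient of $f$ is $C\log H$-Lipschitz, $f(0)\le1$, and $f\ge-H-1$. If $\|\nabla f(x)\|<1/5$, then $t>H$ and $U$ is active at $x$.*

*Proof.* There are $O(H)$ terms. The only expression in their Hessians that is not plainly bounded is $2\langle y-\gamma,\gamma''\rangle$. During a move of duration $H_j$, Lemma 4.6 bounds it by $2\rho_{j+1}/H_j$ wherever $U$ is active. Each term also satisfies $\|\nabla E\|^2\le CE$. Lemma 4.2 gives the Lipschitz bound.

Clearly $f(0)\le U(0)=1$, and $f\ge-H$ for $t\le H$. For $t>H$,

$$G\ge\min\{(t-H)^2/2,\ 4t\}\ge t-H-1.$$

For the gradient, put $w=\|y-\gamma(t)\|$. When $t\le H$, (4.6) and $G\le U$ show that an active room satisfies

$$\operatorname{dist}(x,K)<w/10. \tag{4.7}$$

*Case 1: $t<0$.* Each room lies in a forward cone of half-angle $\pi/4$ with apex $(a,\gamma(a))$. Hence

$$\operatorname{dist}(x,K)\ge\|x-(a,\gamma(a))\|/\sqrt2\ge w/2,$$

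and no room is active. Since $\partial_tU=0$ and $\partial_tE_\infty\le0$, we have $\partial_tf\le-1$.

*Case 2: $0\le t\le H$ and $w\le1$.* Only $U$ is active. The derivative of $f$ along $(1,\gamma')$ is $-1$.

*Case 3: $0\le t\le H$ and $w>1$.* Put $\omega=(y-\gamma(t))/w$ and $d=(1,\gamma'+4\omega)$. We show that every active term has derivative at least $4$ along $d$. Then (4.3) gives $d\cdot\nabla f\ge1$, while $\|d\|\le5$.

For $U$, the derivative is $8w$. For $E_\infty$, the bound $\|\gamma(t)\|\le t/100$ gives

$$d\cdot\nabla E_\infty\ge8\,\frac{0.9t+3w}{1.01t+2w}\ge4.$$

For an active room, let $z=(t',y')$ be the point of $K$ nearest to $x$. It suffices to prove $d\cdot(x-z)\ge0$. By (4.7), the vectors $y'-\gamma(t')$ and $y-\gamma(t)$ differ by at most $0.101w$. In particular, $z$ is not the apex.

If $z$ is on the lateral boundary, then $\|y'-\gamma(a)\|\ge10\|\gamma(t')-\gamma(a)\|$. The unit vector $u$ in the direction $y'-\gamma(a)$ therefore satisfies $u\cdot\omega\ge1/2$. The normal cone at $z$ is generated by some of $(1,0)$, $(0,u)$, and $(-1,u)$, the last two occurring only on the lateral boundary. Each has positive inner product with $d$, as required.

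*Case 4: $t>H$ and $U$ is inactive.* Every room ends by time $H-H_{k-1}$. By Lemma 4.6 and (4.4), none is active. So $f=E_\infty-t$ at $x$, and its gradient has norm at least $1$. □

**Lemma 4.8.** *A rescaling of Example 4.5 gives an objective $F\ge1$ on $\mathbb R^8$, with $F(0)\le4$ and $C$-Lipschitz gradient, that requires at least $\epsilon^{-2}\mathcal L^{-9}/C$ evaluations.*

*Proof.* Set

$$F(x)=1+\frac{f\big(x\sqrt{H/\log H}\big)+H+1}{H},$$

and choose $H$ by $H\log H=1/(36\epsilon^2)$. Lemma 4.7 gives the bounds on $F$. It also shows that $\|\nabla F\|\le\epsilon$ is possible only where $t>H$ and $U$ is active. We continue in the unscaled coordinates.

A segment of level $j$ contains $T_j=\prod_{i<j}n_i\le H_j$ segments of level $0$. Choose one of the $T_k$ such segments uniformly, and let $\tau$ be its end time. Each random destination starts to act at the beginning of its move. Let $W(\xi,\tau)$ consist of the points where $U$ is active and $t\ge\tau$, or where a room starting after $\tau$ is active. Conditions (i) and (ii) of Lemma 4.1 follow from Lemmas 4.2 and 4.7.

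For (iii), fix $\xi$ and $x=(t,y)$. Let $\Sigma_0\subset\cdots\subset\Sigma_k$ be the segments containing the cut. By Lemma 4.6, if $x\in W(\tilde\xi,\tau)$, then for some $j<k$ the point $x$ is within $\rho_{j+1}$ of one of the following:

(a) the redrawn graph over the rest and move immediately after $\Sigma_j$;

(b) a later part of $\Sigma_{j+1}$.

Indeed, a hit on a part inside a later copy places $x$ in the room of that copy.

In case (a), let $s$ be the time in those two periods nearest to $t$. Then $\|y-\tilde\gamma(s)\|\le2\rho_{j+1}$. For $j\ge1$, both the final destination of $\Sigma_j$ and the next destination in $\Sigma_{j+1}$ have been redrawn. One of them enters $\tilde\gamma(s)$ with weight at least $1/2$. Conditioning on all other variables bounds the probability by

$$(4\rho_{j+1}/R_j)^7\le CH_j^{-77/72}\le C/H_j.$$

For $j=0$ the bound $C/H_0$ is trivial. The time $t$ is compatible with (a) for only a bounded number of segments of level $j$, and hence for at most $CT_j$ cuts.

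In case (b), let $s$ be the time nearest to $t$ in the remaining portion of $\Sigma_{j+1}$. Then $\|y-\tilde\gamma(s)\|\le24R_j$. A redrawn point, uniform in a ball of radius $R_{j+1}$, enters $\tilde\gamma(s)$ with weight at least $1/2$. The probability is at most

$$(48R_j/R_{j+1})^7\le CH_j^{-49/36}\le C/H_{j+1}.$$

This case is possible for at most $CT_{j+1}$ cuts.

Each level thus contributes at most $C/T_k$, and $\pi\le Ck/T_k$. We have $T_k\ge H/(5^kH_0)$ and $(5/4)^k\le\log H$. Since $\log5/\log(5/4)<8$, it follows that $\pi\le C(\log H)^8/H$. Lemma 4.1 completes the proof. □

With two degrees of freedom, we obtain the space needed to hide successive rooms from the constraints. They define a surface whose width grows exponentially, as in the hyperbolic plane. The equations use the angle-doubling relation of the classical solenoid.

*Example 4.9 (two objective equations).* Let $\delta$ be a large absolute constant times $\epsilon$, to be fixed in Lemma 4.11. Put

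$$\ell=\lceil3\log_2(1/\delta)\rceil,\quad \bar\nu=\lfloor1/(\delta\ell)\rfloor,\quad N=(\bar\nu+1)\ell,\quad K=\lceil\tfrac12\log_2(1/\delta)\rceil.$$

The unknowns are $(t,y,\zeta_1,\ldots,\zeta_N)\in\mathbb R^2\times\mathbb C^N$, and $x_0=0$. Fix a smooth map $\Theta:\mathbb C\to\mathbb C$ with $\Theta(\zeta)=\zeta^2/|\zeta|^2$ for $|\zeta|\ge1/2$. With $\zeta_0=e^{\mathrm iy}$, the $2N$ real constraints are

$$e_j:=\zeta_j-\theta(t-j)\,\Theta(\zeta_{j-1})=0,\qquad j=1,\ldots,N. \tag{4.8}$$

Their solution set is parametrized by $(t,y)$, through $\zeta_j=\theta(t-j)e^{\mathrm i2^jy}$. The two coordinate tangent vectors are orthogonal. The first has length between $1$ and $C$, and the second has length

$$h(t)=\Big(1+\sum_{j=1}^N4^j\theta(t-j)^2\Big)^{1/2}.$$

The function $h$ is nondecreasing and equals $1$ for $t\le1$. The ratios $h'/h$ and $h''/h$ are bounded, and

$$2^{t-2}\le h(t)\le2^{t+1}\qquad(0\le t\le N). \tag{4.9}$$

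On a strip $|t-t_0|\le1$, we call $(t,h(t_0)y)$ the *scaled coordinates*.

Next we define a function on this surface. An absolute integer $b$ will be chosen below. Let $\Gamma_1,\ldots,\Gamma_{\bar\nu}$ be independent copies of

$$\Gamma(s)=\frac{c_0}{K}\sum_J\xi_J\,|J|\,\theta\Big(\frac{s-\min J}{|J|}\Big).$$

Here $J$ runs over the dyadic subintervals of $[0,1]$ of length at least $2^{-K}$, and the $\xi_J$ are independent and uniform in $[-1,1]$. Choose the absolute constant $c_0>0$ so that $|\Gamma'|\le2^{-b-4}$. Put

$$\gamma(t)=\sum_{\nu=1}^{\bar\nu}\frac{\Gamma_\nu(t-\nu\ell-b)}{h(\nu\ell)},\qquad w=h(t)\,(y-\gamma(t)).$$

Then $|\gamma|\le1/2$, $h|\gamma'|\le1$, and $h|\gamma''|\le C\delta^{-1/2}$.

The $\nu$th *slot* is $[a,a+\ell]$, where $a=\nu\ell$. In it define

$$\varrho=1+h(t)\big(|y-\gamma(a)|-1/h(a)\big).$$

Let $G$ be the soft minimum, with $M=5$, of

$$\begin{aligned}
U&=\delta+w^2+(-t)_+^2+(t-N)_+^2,\\
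E&=4\delta(1+t-a)+2\varrho_+^2+\beta\,(t-a-\ell+1)_+^2,\\
E_\infty&=2+10\delta\big(\sqrt{1+t^2}+\sqrt{1+y^2}\big).
\end{aligned} \tag{4.10}$$

The room term $E$ is omitted outside the slots, and $\beta$ is an absolute constant. Put $f=G-\delta t$ and $f_\infty=E_\infty-\delta t$.

**Lemma 4.10.** *For suitable $b$ and $\beta$, the difference $f-f_\infty$ is bounded, and $\nabla f$ is bounded and Lipschitz in scaled coordinates. In these coordinates $\|\nabla f\|\ge\delta/C$, unless $t>N$ and $U$ is active. Moreover, for a slot starting at $a$:*

*(i) if $U$ is active and $a+b\le t\le a+\ell$, then $|y-\gamma(t)|\le C\sqrt\delta/h(a)$;*

*(ii) if $U$ or $E$ is active and $t>a+\ell$, then $|y-\gamma(t)|\le C/h(a+\ell)$.*

*Proof.* We have $\delta N\le2$, $|y|\le|w|+1$, and, in a slot, $|y|\le\max(1,\varrho)$. Comparison with $E_\infty$ gives a constant $C_1$, independent of $b$ and $\beta$, with these properties. If $U$ is active, then $|w|\le C_1$ and $-C_1\le t\le N+C_1$. If $E$ is active, then $\varrho\le C_1$. In either case $E_\infty\le C$. This proves (ii) and the boundedness of $f-f_\infty$.

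At the start of a slot, $E=4\delta+2w^2\ge2U$. At its end, $E\ge\beta+2\varrho_+^2\ge2E_\infty$ if $\beta$ is large. Thus $E$ is inactive at slot boundaries, and $G$ and $\nabla G$ are continuous there.

Choose $b$ with $2^{b-4}\ge1+C_1$. By (4.9), the conditions $t\ge a+b$ and $|w|\le C_1$ imply $\varrho\le0$. For $a+b\le t\le a+\ell-1$, activity of $U$ therefore implies

$$w^2\le8\delta(1+t-a). \tag{4.11}$$

Together with (4.9), this gives (i) up to time $a+\ell-1$. In the last unit of time, (i) follows from $|w|\le C_1$ and the choice of $\ell$.

Within the slot, $\gamma''$ vanishes outside $[a+b,a+b+1]$. Hence (4.11) bounds $wh\gamma''$ where $U$ is active. Also

$$w_t=(h'/h)w-h\gamma',\qquad \varrho_t=(h'/h)(\varrho-1).$$

The absolute value in $\varrho$ causes no kink in $\varrho_+^2$, since $\varrho\le0$ at $y=\gamma(a)$. All active terms now satisfy the hypotheses of Lemma 4.2 in scaled coordinates, with bounded gradients. This proves the smoothness claims.

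For $t<0$, (4.3) gives $\partial_tf\le-\delta$. For $t>N$ with $U$ inactive, $\partial_tf\ge\delta$. Let $0\le t\le N$, and write $Y=h^{-1}\partial_y$. If $w^2\le\delta$, only $U$ is active, and $\partial_tf-w_tYf=-\delta$ with $|w_t|\le2$.

If $w^2>\delta$, use the direction

$$d=\partial_t+B\operatorname{sgn}(w)\,Y,\qquad B=3+\sup h'/h.$$

Then $dU\ge2(B-1)|w|\ge4\delta$. The interval $\{y:\varrho\le0\}$ contains both $\gamma(t)$ and $\gamma(a)$. So where $\varrho>0$, we have $\operatorname{sgn}(w)Y\varrho=1$ and $d\varrho\ge0$. Hence $dE\ge4\delta$.

Finally, suppose that $E_\infty$ is active. For $t\le1$ this forces $|y|=|w|\ge1/2$, and its $y$ derivative gives $dE_\infty\ge4\delta$. For $t\ge1$, its $t$ derivative is at least $7\delta$. The $y$ contribution is nonnegative for $t\le\ell$, where $\gamma=0$, and is at least $-\delta$ afterwards. Thus $df\ge\delta$ by (4.3). □

**Lemma 4.11.** *Up to an additive constant, $f$ extends to an objective for which (4.8) satisfies (A1)–(A3) with an absolute $\kappa$. The resulting problem requires at least $\epsilon^{-3/2}\mathcal L^{-3}/C$ evaluations.*

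*Proof.* Each $e_j$ involves two neighboring blocks, and at any time at most one has nonzero derivatives in $t$. So the constraints satisfy (A1) uniformly in $N$.

For (A2), we solve $Au=\chi$ at a feasible point, taking the $t$ component of $u$ to be zero. Let $J$ be the number of indices $1\le j\le N$ with $j\le t-1$. For $1\le j\le J$, write $u_j=\zeta_j(\alpha_j+\mathrm i\beta_j)$, and let $\beta_0$ be the $y$ component. The equations are

$$\alpha_j+\mathrm i(\beta_j-2\beta_{j-1})=\chi_j/\zeta_j.$$

Set $\beta_J=0$, solve backwards, and put $u_j=\chi_j$ for $j>J$. The backward recursion is convolution with $(1/2,1/4,\ldots)$, so $\|u\|\le\|\chi\|$.

We now construct a retraction onto the surface. On $\Omega=\{\|c_{S_2}\|<1/4\}$, the angles

$$\omega_j=\arg\big(\zeta_j/\Theta(\zeta_{j-1})\big),\qquad j\le t-1,$$

are smooth and satisfy $|\omega_j|\le2|e_j|$. Define

$$\hat y=y+\sum_{j=1}^N\theta(t-j-1)\,2^{-j}\omega_j.$$

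The number $\phi_j=2^j(y+\sum_{i\le j}2^{-i}\omega_i)$ is an argument of $\zeta_j$. For $j+2\le t\le j+3$ and $0\le j<N$,

$$2^j\hat y=\phi_j+\tfrac12\theta(t-j-2)\,\omega_{j+1}.$$

Also $\hat y=y$ for $t\le2$, and $2^N\hat y=\phi_N$ for $t\ge N+2$. Hence $x\mapsto(t,\hat y)$ has bounded first and second derivatives as a map into scaled coordinates.

Let $\bar x$ be the feasible point with parameters $(t,\hat y)$. For $j\le t-2$, the angular error satisfies $|\phi_j-2^j\hat y|\le2\sum_{i>j}2^{j-i}|e_i|$, and the radial error is at most $|e_j|$. At most two further indices have $\theta(t-j)\ne0$, and they are controlled by the Lipschitz continuity of $\Theta$. For all later indices, $\zeta_j=e_j$. Young's inequality gives

$$\|x-\bar x\|\le C\|c_{S_2}(x)\|. \tag{4.12}$$

With $\varphi=1-\theta(64\|c_{S_2}\|^2-1)$, put

$$F=C+\varphi\,f(t,\hat y)+(1-\varphi)f_\infty(t,y).$$

The cutoff is supported in $\Omega$, where $|\hat y-y|\le1$. By Lemma 4.10, $f(t,\hat y)-f_\infty(t,y)$ is bounded there, with bounded first and almost everywhere second derivatives. Since $f_\infty\ge0$, we obtain $F\ge1$, $F(0)\le C$, and a $C$-Lipschitz gradient.

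Let $x$ be an $\epsilon$-KKT point, so that $\varphi=1$ nearby. A unit direction $u$ in scaled coordinates lifts to a vector of bounded length in $\ker A(\bar x)$. By (4.12) and (A2), projection onto $\ker A(x)$ changes this vector by $O(\epsilon)$. Its image under the derivative of the retraction is then $u+O(\epsilon)$. Taking $u$ along $\nabla f$ in (2.1) gives $\|\nabla f(t,\hat y)\|\le C\epsilon$. None of these constants depends on $\delta$. Fix $\delta/\epsilon$ so large that Lemma 4.10 forces $t>N$ and activity of $U$.

Finally, choose the cut $\tau=\nu\ell+b+i2^{-K}$ uniformly, with $1\le\nu\le\bar\nu$ and $0\le i<2^K$. Let $W$ consist of the points of $\Omega$ with $t\ge\tau$ for which $U$, or the room term of a later slot, is active at $(t,\hat y)$. Conditions (i) and (ii) of Lemma 4.1 hold. For (iii), fix $x$ and put $a=\nu\ell$.

Suppose first that $\tau\le t\le a+\ell$. If $[\tau,\min(t,a+b+1)]$ contains $l\ge1$ complete intervals of the finest dyadic level, it contains a dyadic interval of length at least $l2^{-K}/4$. The corresponding redrawn variable shifts $\tilde\gamma(t)$ uniformly over an interval of length at least $l2^{-K}/(CKh(a))$. By Lemma 4.10(i), the probability of a hit is at most $CK/l$. For $l=0$ use the bound $1$. At most one slot is relevant, so these probabilities sum to at most $CK^2$ over all cuts.

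If $t>a+\ell$, use the last finest variable of slot $\nu$, which is always redrawn. Lemma 4.10(ii) bounds the probability by $CK2^{K-\ell}\le\delta^2$. Altogether,

$$\pi\le\frac{CK^2}{\bar\nu\,2^K}+\delta^2\le C\epsilon^{3/2}\mathcal L^3.$$

Lemma 4.1 completes the proof. □

**Theorem 4.12.** *There are absolute constants $\kappa_0$ and $C$ such that, for the class (A1)–(A3) with $\kappa\ge\kappa_0$ and all sufficiently small $\epsilon$,*

$$Q_1(\epsilon)\ge\frac{\epsilon^{-1}}{C},\qquad Q_p(\epsilon)\ge\frac{\epsilon^{-3/2}}{C\mathcal L^3}\ \ (p\ge2),\qquad Q_p(\epsilon)\ge\frac{\epsilon^{-2}}{C\mathcal L^9}\ \ (p\ge8).$$

*Hence, for fixed $\kappa\ge\kappa_0$, Algorithm 2.1 is optimal up to logarithmic factors for $p=1$, $p=2$, and every $p\ge8$.*

*Proof.* Lemmas 4.4, 4.11, and 4.8 give the bounds for $p=1,2,8$, with $S_2$ empty in the last case. To increase $p$, add unknowns on which nothing depends and use (4.1). □

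**Corollary 4.13.** *For all sufficiently small $\epsilon$, each of the following tasks requires at least $\epsilon^{-2}\mathcal L^{-9}/C$ evaluations in the worst case, for any randomized algorithm with success probability at least $1/2$:*

*(i) finding $x$ with $\|\nabla F(x)\|\le\epsilon$ from values and gradients, where $F:\mathbb R^8\to[1,\infty)$ has $F(0)\le4$ and $C$-Lipschitz gradient;*

*(ii) for any $p\ge1$, finding a point where the gradient of the objective in (1.2) has norm at most $\epsilon$, on the class (A1)–(A3) with a sufficiently large absolute $\kappa$.*

*Proof.* Part (i) is Lemma 4.8. For (ii), use unknowns $(x,s)\in\mathbb R^8\times\mathbb R^p$, start at the origin, and take

$$c_{S_2}=\frac{x}{\sqrt{1+\|x\|^2}},\qquad c_i=\sqrt{\frac{F(x)+1-\|c_{S_2}\|^2}{p}}\quad(i\in S_1).$$

Assumptions (A1)–(A3) hold, $\|c\|^2=F+1$, and each evaluation can be simulated by one evaluation of $F$ and $\nabla F$. □

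The lower bounds allow arbitrary filters, nonmonotone steps, and regrouping during the computation. The output is judged with respect to the given partition. In Example 4.5, even a free choice of the final partition does not help, because every equation is bounded away from zero and must stay in the objective.

The results have three limits. The comparison with least squares concerns the cost of two different certificates, since (1.2) and (1.3) generally have different stationary points. The hard examples have no roots, so they measure the cost of detecting local infeasibility. Finally, we have not determined the exponents for $3\le p\le7$; the smallest $p$ at which splitting gives no polynomial saving lies between four and eight.
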